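# COPS: Monotone On-Policy Tree Search without Deterministic Dynamics or Exact Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving a tree search more rollouts should not make its policy worse. Lu et al. proved this for On-Policy Parallel Tree Search (OPTS), assuming deterministic dynamics and exact values. We remove both assumptions and add a convergence rate. Our method, Certified On-Policy Search (COPS), needs no critic and accesses the current policy only through samples. In every finite-horizon environment with returns in $[0,1]$, on arbitrary state and action spaces, each additional rollout strictly increases its expected return, unless no improvement is possible. With $j$ rollouts it comes within $\widetilde O(\sqrt{C/j})$ of every policy with $\chi^2$ coverage coefficient $C$, without knowing $C$. For a fixed horizon this rate is optimal up to logarithms, even among non-monotone searches. A second construction makes any on-policy search monotone, including OPTS with an arbitrary critic, at an overhead polynomial in the horizon. Some change to OPTS is necessary: when either assumption is dropped, its return can decrease at every budget.

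## 1 Introduction

On-policy tree search improves a policy $\pi$ by returning to visited states and sampling new continuations from $\pi$. Write $\pi_j^S$ for the policy induced by budget $j$, and $J$ for expected return. The main search guarantee of Lu et al. [1, Theorem 2] is that OPTS satisfies
$$J(\pi^S_{j_2})\ge J(\pi^S_{j_1})\ge J(\pi),\qquad j_1\le j_2,$$
when the environment is deterministic and the critic equals $V^\pi$. They list these two assumptions as a limitation. Their theorem also gives no convergence rate and does not identify the limit.

This paper asks whether the same inequalities can hold, with no error term, when transitions are random and values must be estimated. It also asks what they cost in convergence speed.

**Core challenges.** First, *how should rollouts be divided?* Rare good actions call for breadth and noisy transitions call for repetition, and paying for both at every depth multiplies the costs. Second, *how can two budgets be compared?* Validating a planner by simulation reruns it once per validation episode. Third, *what absorbs the failures of a statistical test?* When $\pi$ is nearly optimal, any fixed failure probability can outweigh the available gain.

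**Our solution.** COPS puts a price on how far down a list of sampled actions it looks, and estimates the priced value from below by a multilevel recursion. Estimates at neighboring prices certify a planner without running it. False alarms are then cancelled to first order by playing a *complement* of the planner. The remaining error is proportional to the advantage variance of $\pi$, and a one-rollout improvement step pays for it.

Our contributions are threefold: **(1) Monotonicity at a near-minimax rate,** under stochastic dynamics and without a critic (Theorem 1). **(2) Arbitrary critics.** Every on-policy search has a monotone version with overhead polynomial in the horizon (Theorem 2). **(3) Matching limits.** We give counterexamples for OPTS and lower bounds for our rate and model (Section 4).

## 2 Related Work

**Improvement guarantees for search.** The closest result is Theorem 2 of Lu et al. [1]. Gumbel planning improves a policy when action values are evaluated correctly [2], and the analysis of Particle MCTS assumes deterministic dynamics [3]. For single-step selection with an imperfect reward model, Huang et al. [4] use the coverage coefficient adopted here and a $\chi^2$ penalty to obtain regret bounds that do not degrade with the budget. Our price on list positions is a sequential relative of that penalty.

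**Planning with a simulator.** Sparse sampling [5] and TrailBlazer [6] have guarantees that do not depend on the number of states. Multilevel Monte Carlo [7] has been applied to Bellman equations with finitely many actions [8], and it nearly attains the Monte Carlo rate for nested expectations of fixed depth [9]. We borrow its telescoping sum. These works do not prove that the executed return is monotone in the budget, and their bounds do not adapt to coverage.

**Monotone learning.** Pestov [10] constructed a consistent classifier with monotone expected error, and Bousquet et al. [11] showed that every classification rule can be made monotone. Three of our ingredients come from [11]: geometric stages, deliberately giving up some performance, and cyclic shifts of labels. Theorem 2 is a counterpart of their result for search. Our one-rollout step is Cross's learning rule [12, 13]. We also use the Poisson functional representation [14] and a multiscale test in the style of Levin [15].

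Combining a fast planner with validation does not yield Theorem 1. Validating a budget-$m$ planner on $N$ episodes costs $j=mN$ and leaves an error of order $m^{-1/2}+N^{-1/2}\ge j^{-1/4}$. To our knowledge, Theorem 1 is the first guarantee of exact budget monotonicity at a near-optimal rate in general stochastic environments.

## 3 COPS

This section states the results and describes the algorithm. The proofs are in Appendices A–C.

**Search policies.** Consider a Markov decision process with horizon $n$ and standard Borel state and action spaces. Each state records the history leading to it, so the return, discounted or not, is a function $G(s_n)$. The values $Q^\pi,V^\pi$ are conditional expectations of $G$, and $A^\pi=Q^\pi-V^\pi$. We assume $0\le G\le1$. We fix the root $s_o$; the results extend to a random root by averaging and Jensen's inequality.

An *expansion* starts at a visited state. It either draws a new action from $\pi$ or replays an action already drawn there, and then follows $\pi$ to the horizon with fresh randomness. A *search policy with budget $j$* controls one real episode and makes at most $j$ expansions in total during it. At each real state it executes either a fresh draw from $\pi$ or an action already drawn at that state. OPTS with $j$ rebranchings is a search policy with budget $j+1$.

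**Coverage.** For a policy $\mu$ with density $w(s,\cdot)$ relative to $\pi(\cdot\mid s)$, let
$$C(\mu):=\mathbb E_\mu\prod_{t=0}^{n-1}w(s_t,a_t),\qquad J^\star:=\sup\{J(\mu):C(\mu)<\infty\}.$$
Thus $C(\mu)-1$ is the $\chi^2$ divergence between the two trajectory laws. No search policy exceeds $J^\star$ (Lemma 5). If $\pi$ is uniform on $K$ actions, then $C(\mu)\le K^n$ for every $\mu$, and $J^\star$ is the optimal value.

**Theorem 1 (Monotone Improvement at a Near-Minimax Rate).** There are an absolute constant $c$ and search policies $\pi^S_0=\pi,\pi^S_1,\ldots$, where $\pi_j^S$ has budget $j$ and is specified by $n$ and $j$ alone, with the following properties in every environment and for every $\pi$.

(a) $J(\pi^S_{j+1})\ge J(\pi^S_j)$ for all $j\ge0$. All these inequalities are strict unless $J(\pi)=J^\star$.

(b) For every $j\ge1$ and every $\mu$ with $C(\mu)<\infty$,
$$J(\pi_j^S)\ge J(\mu)-\bigl(cn\ln(2j)\bigr)^{cn}\sqrt{C(\mu)/j}.\tag{1}$$

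In particular, $J(\pi_j^S)\uparrow J^\star$.

**Theorem 2 (Monotone Version of Any Search).** For $m=1,2,4,\ldots$, let $\sigma_m$ be a search policy with budget $m$, for example OPTS with any critic and backup rule. Using these as black boxes, one can construct search policies $\pi_j^S$ with budget $j$ and $\pi_0^S=\pi$ that satisfy Theorem 1(a). For an absolute constant $c$, all such $m$ and all $j\ge1$, they also satisfy
$$J(\pi_j^S)\ge J(\sigma_m)-cn\ln(2j)\sqrt{m/j}.\tag{2}$$

### 3.1 Priced Search: How Should Rollouts Be Divided?

**List policies.** At each state $s_t$, a *list policy* receives a fresh infinite list $\mathbf a=(a^1,a^2,\ldots)$ of independent draws from $\pi(\cdot\mid s_t)$. It chooses a position $i_t$, using the list, the past and private randomness, and executes $a^{i_t}$. Define
$$\Pi_t:=i_0\cdots i_{t-1},\qquad \kappa(\nu):=\mathbb E_\nu\Pi_n\ge1.$$
Always choosing position 1 gives $\pi$. Our algorithm draws list entries only when it needs them.

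**Priced values.** The random child of a nonterminal state $s$ is a list node $(s,\mathbf a)$. Its children are the action nodes $(s,a^i)$, and the random child of an action node is the next state. Nonterminal states and action nodes are called *chance nodes*. For a price $b>0$, and a chance node $x$ with child $x'$, set
$$V(s_n,b)=G(s_n)-b,\qquad V(x,b)=\mathbb E\,V(x',b),\qquad V((s,\mathbf a),b)=\max_{i\ge1}V((s,a^i),bi).$$
By backward induction, $V(x,b)\in[-b,1-b]$ at every node, and the maximum is attained at some $i\le1+1/b$. The same induction gives
$$V(x,b)=\max_\nu\,[J^\nu(x)-b\kappa^\nu(x)],\tag{3}$$
with a deterministic maximizer. Here $J^\nu(x)$ is the expected return from $x$, and $\kappa^\nu(x)$ is the expected product of the positions chosen from $x$ onward. Write $v(b):=V(s_o,b)$.

**Multilevel lower estimates.** Fix an integer $\ell\ge4$. Given $13\ell M$ nonnegative numbers, split them into $13\ell$ groups of size $M$. Their *lower confidence bound* (LCB) is the smallest group sum divided by $M+1$.

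**Algorithm 1: $\mathrm{Est}(x,b,h)$, for an integer $h\ge0$.**

1. At a terminal state, return $G(x)-b$.
2. At a list node, return $\max_{1\le i\le2^h}\mathrm{Est}((s,a^i),\,bi,\,h-\lceil\log_2i\rceil)$.
3. At a chance node, do the following.
   - For each $r=0,\ldots,h$, generate $13\ell2^{h-r}$ independent copies of a variable $X_r$, and let $\mathrm{LCB}_r$ be their LCB.
   - To generate one copy, draw a child $x'$. Set $Y_{-1}=-b$ and $Y_q=\max\{Y_{q-1},\mathrm{Est}(x',b,q)\}$ for $q=0,\ldots,r$. Put $X_r=Y_r-Y_{r-1}$.
   - Return $-b+\min\{1,\sum_r\mathrm{LCB}_r\}$.

The running maximum makes the increments nonnegative. This lets the LCB adapt to their unknown second moments, and hence to unknown coverage.

### 3.2 Certificates: How Can Two Budgets Be Compared?

**One-rollout improvement.** The policy $\pi^+$ follows $\pi$ except at one uniformly random time. There it makes one expansion with a new action $a$ and observes a return $G'$. It executes $a$ with probability $G'$, and a fresh draw otherwise. At a state $s$ its gain is $\mathbb E_a[Q^\pi(s,a)A^\pi(s,a)]=\mathbb E_aA^\pi(s,a)^2$, so
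$$J(\pi^+)=J(\pi)+\Phi,\qquad \Phi:=\frac1n\sum_{t=0}^{n-1}\mathbb E_\pi A^\pi(s_t,a_t)^2.$$

**Certified schedules.** Let $\epsilon_k=100^{-k}$ for $k\ge1$. A *certified schedule* has known integers $T_1<T_2<\cdots$ with $T_k\ge\epsilon_k^{-2}$, and real levels $L_k$ that may depend on the unknown environment. Put $\delta_k=T_k^{-n-6}$. Each stage $k$ has three procedures, run from the root with independent randomness.

- **Certificate.** It returns a search policy $\nu$, a number $y$ and a margin $\eta>0$. With probability at least $1-\delta_k$,
$$L_k+\epsilon_k\le y-\eta\le J(\nu)-\eta\le L_{k+1}.\tag{4}$$
- **Baseline.** It returns $\bar y$, which lies in $[J(\pi^+),J(\pi^+)+\epsilon_k]$ with probability at least $1-\delta_k$.
- **Gate.** It is a test with firing probability $p_k$. For a known $\alpha_k\in[0,\delta_k]$,
$$|p_k-\alpha_k|\le T_k^{n+4}\Phi,\qquad\text{and}\qquad p_k\ge1-\delta_k\ \text{ if }L_{k+1}>J(\pi).\tag{5}$$

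The three procedures and one run of $\nu$ or $\pi^+$ must together use fewer than $T_k$ expansions.

The *damped policy* $\bar\nu_k$ runs the certificate and the baseline. If $y-\eta\le\bar y$, it plays $\pi^+$. Otherwise it plays $\pi^+$ with probability $\eta/(y-\bar y)$, and $\nu$ with the remaining probability. It thereby gives up enough return that the next stage is certified to match it.

### 3.3 Cancellation: How Does the Guarantee Become Exact?

Lemma 5 constructs a search policy $\bar\nu_k^-$ such that mixing $\bar\nu_k$ and $\bar\nu_k^-$ with weights $T_k^{-n}$ and $1-T_k^{-n}$ reproduces $\pi$. A mixture containing $\pi$ can therefore carry a small *negative* weight on $\bar\nu_k$.

**Algorithm 2: COPS.**

1. For $k\ge1$, the stage policy $\psi_k$ runs the gate and sets $\hat f=(\mathbf 1\{\text{fired}\}-\alpha_k)/(1-\alpha_k)$.
2. With fresh randomness, it then plays $\bar\nu_k$, $\bar\nu_k^-$ or $\pi^+$ with the respective probabilities
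$$\epsilon_kT_k^{-n}+(1-\epsilon_k)\hat f,\qquad \epsilon_k(1-T_k^{-n}),\qquad(1-\epsilon_k)(1-\hat f).\tag{6}$$
3. Let $T_0=1$ and $\psi_{-1}=\pi$, and let $\psi_0$ be the equal mixture of $\pi$ and $\pi^+$.
4. For $T_k\le j<T_{k+1}$, the policy $\pi_j^S$ plays $\psi_k$ with probability $(j-T_k+1)/(T_{k+1}-T_k)$, and $\psi_{k-1}$ otherwise.

The numbers in (6) sum to one. They are nonnegative because $-2\delta_k\le\hat f\le1$ and $2\delta_k\le\epsilon_kT_k^{-n}$.

## 4 Counterexamples and Lower Bounds

The statements in this section are proved in Appendix D.

### 4.1 OPTS outside Its Assumptions

**Proposition 1 (Decreasing Returns under OPTS).** The return of OPTS with zero baseline can be strictly decreasing in the budget in each of the following settings.

(a) The critic is exact and the rewards are random, with either max or mean backup.

(b) The environment is deterministic, max backup is used with any GAE parameter $\lambda<1$, and the critic error is arbitrarily small.

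> **Takeaway 1.** Removing either assumption of [1, Theorem 2] requires changing the search.

### 4.2 Limits for Every Search

**Proposition 2 (Necessity).** Fix a search policy $\sigma$ with budget $j$.

(a) For every horizon and every integer $2\le C\le j$, some instance has a policy $\mu$ with $C(\mu)=C$ and $J(\mu)-J(\sigma)\ge\frac1{32}\sqrt{C/j}$.

(b) Let $n=1$ and let $\pi$ be uniform on two actions. If $J(\sigma)\ge J(\pi)$ for all integrable reward laws, then $J(\sigma)=J(\pi)$ for all of them.

(c) Suppose that $\sigma$ never replays an action in an expansion, or that it makes all expansions before its first real action. Then some instance with $n\le2$ has a policy $\mu$ with $C(\mu)\le3$ and $J(\mu)-J(\sigma)\ge1/10$.

> **Takeaway 2.** At a fixed horizon, exact monotonicity costs at most logarithmic factors in the minimax rate. Theorem 1 fails for merely integrable returns, without action replay, or without search during execution.

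## 5 Conclusion

On-policy tree search can improve with every added rollout under stochastic dynamics and without exact values. It can do so while approaching every covered policy at a rate that is optimal up to logarithms for a fixed horizon. The logarithmic factor in (1) is exponential in the horizon, whereas the overhead in (2) is polynomial. Unlike OPTS, COPS takes its budget as an input and does not grow a single nested tree. Its constants are large, and we make no empirical claims. The best horizon dependence in (1) remains open here.

## Appendix A: Priced Multilevel Search

### A.1 Accuracy of the Estimator

**Lemma 1 (Lower Confidence Bound).** Let the inputs of the LCB be i.i.d. and nonnegative, with mean $m$ and second moment at most $\tau^2$. Each of the events $\mathrm{LCB}\le m$ and $\mathrm{LCB}\ge m-3\tau\sqrt{\ell/M}$ has probability at least $1-e^{-\ell}$.

**Proof.** Assume $m>0$. Feige's inequality [16, Theorem 1] states that a sum of $M$ independent nonnegative variables of mean one is less than $M+1$ with probability at least $1/13$. Hence $\Pr(\mathrm{LCB}>m)\le(12/13)^{13\ell}\le e^{-\ell}$.

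Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's method shows that a group mean is below $m-t$ with probability at most $e^{-Mt^2/(2\tau^2)}$. Take $t=2\tau\sqrt{\ell/M}$. Except with probability $13\ell e^{-2\ell}\le e^{-\ell}$, we get $\mathrm{LCB}\ge m-t-m/(M+1)$. Finally, $m\le\tau$. $\square$

**Lemma 2 (One-Sided Accuracy).** Let $x$ have height $d$, where terminal states have height $0$ and the root has height $3n$. Put $B_d=(26\ell^2)^d$, and assume $\ell\ge h+4$. Then $\widehat V=\mathrm{Est}(x,b,h)$ lies in $[-b,1-b]$ and has the following properties.

(i) It uses at most $B_d2^h$ calls, counting itself, and at most that many expansions.

(ii) With probability at least $1-B_d2^he^{-\ell}$, we have $\widehat V\le V(x,b)$. At a list node, the maximizing position $i$ also satisfies $\widehat V\le V((s,a^i),bi)$ on this event.

(iii) For each deterministic list policy $\nu$ with $\kappa^\nu(x)<\infty$, with probability at least $1-\ell e^{-\ell}$,
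$$\widehat V\ge J^\nu(x)-b\kappa^\nu(x)-B_d\sqrt{\kappa^\nu(x)2^{-h}}.$$

**Proof.** We use induction on $d$. All claims are immediate at terminal states. The range of $\widehat V$ follows from the algorithm, using position 1 for the lower bound at list nodes.

**Part I: Cost.** Sum $2^{h'}$ over the levels $h'$ of the direct subcalls. The sum is at most $\sum_{i\le2^h}2^h/i\le(h+1)2^h$ at a list node, and at most $26\ell(h+1)2^h$ at a chance node. Since $h+1\le\ell-1$, both cases give
$$\sum B_{d-1}2^{h'}\le B_d2^h-26\ell.\tag{A.1}$$
Creating the node of a subcall requires at most one action or one transition, and so at most one expansion. This proves (i).

**Part II: Upper bound.** By (A.1), all direct subcalls satisfy their upper bounds except with probability $(B_d2^h-26\ell)e^{-\ell}$. This proves (ii) at list nodes.

At a chance node, replace each subcall output by its minimum with $V(x',b)$. This changes nothing when the subcalls succeed. The modified increments are nonnegative and i.i.d. within each level, and their means telescope to at most $V(x,b)+b$. Apply Lemma 1 at each level, at an additional failure probability of $(h+1)e^{-\ell}$.

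**Part III: Lower bound.** Write $\kappa=\kappa^\nu(x)$.

*List nodes.* Suppose $\nu$ chooses position $i$, so that $\kappa=i\kappa^\nu(s,a^i)$. If $i>2^h$, the claimed lower bound is at most $-b$. Otherwise the subcall for $i$ has a level $h'$ with $2^{-h'}\le2i2^{-h}$. Its guarantee at price $bi$ gives (iii), since $\sqrt2B_{d-1}\le B_d$.

*Chance nodes.* For a sampled child $x'$, put
$$F=\max\{-b,\ J^\nu(x')-b\kappa^\nu(x')\},\qquad R_r=(F-Y_r)_+\in[0,1].$$
We have $\mathbb E\kappa^\nu(x')=\kappa$ and $\ell e^{-\ell}\le2^{-h}$. The induction hypothesis therefore gives
$$\mathbb ER_r^2\le2B_{d-1}^2\kappa2^{-r}$$
for $0\le r\le h$. The same bound is trivial for $r=-1$.

The variables $X_r'=R_{r-1}-R_r$ satisfy $0\le X'_r\le\min\{X_r,R_{r-1}\}$. Their means sum to $\mathbb EF+b-\mathbb ER_h$. The LCB is nondecreasing in each input, so we may apply Lemma 1 to $X'_r$ with $M=2^{h-r}$. Except with probability $(h+1)e^{-\ell}$,
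$$-b+\sum_r\mathrm{LCB}_r\ge\mathbb EF-\bigl(\sqrt2+6(h+1)\sqrt\ell\bigr)B_{d-1}\sqrt{\kappa2^{-h}}.$$
The factor in parentheses is at most $26\ell^2$. Also $J^\nu(x)-b\kappa\le\mathbb EF\le1-b$, so capping the sum at 1 preserves the bound. $\square$

### A.2 From Estimates to Policies

**Lemma 3 (Priced Planning).** Put $B=B_{3n}$ and $\omega=2B2^he^{-\ell}$. Suppose that $\ell\ge h+4$, $2^h\ge n^2B^2/\epsilon^2$ and $\omega\le\epsilon^2/(8n)$. Let $0<\beta\le1$.

(a) With probability at least $1-\omega$, we have $v(2\beta)-\epsilon^2/\beta\le\mathrm{Est}(s_o,\beta,h)\le v(\beta)$.

(b) There is a list policy $\nu_\beta$, implementable with budget $nB2^h$, such that
$$J(\nu_\beta)-\beta\kappa(\nu_\beta)\ge v(2\beta)-\epsilon^2/(2\beta).$$

**Proof.** For $b'>b$, apply Lemma 2(iii) to a policy that is optimal at price $b'$, and complete the square in $\sqrt\kappa$. Together with Lemma 2(ii), this shows that with probability at least $1-\omega$,
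$$V(x,b')-\frac{\epsilon^2}{4n^2(b'-b)}\le\mathrm{Est}(x,b,h)\le V(x,b).\tag{A.2}$$
This proves (a).

For (b), let $\beta_t=\beta(2-t/n)$. At the real list node $x_t$, the policy runs $\mathrm{Est}(x_t,b,h)$ with $b=\beta_{t+1}\Pi_t$ and chooses the maximizing position $i_t$. Take $b'=\beta_t\Pi_t$, so that $b'-b\ge\beta/n$. With conditional probability at least $1-\omega$, (A.2) and Lemma 2(ii) give
$$V((s_t,a_t),\beta_{t+1}\Pi_{t+1})\ge V(x_t,\beta_t\Pi_t)-\frac{\epsilon^2}{4n\beta}.$$
On failure the loss is at most 2. Indeed, the maximizing output lies in $[-b,1-bi_t]$, so the left side is at least $-bi_t\ge-b-1$, while $V(x_t,b')\le1-b$. Taking expectations and summing over $t$ yields
$$\mathbb E[G-\beta\Pi_n]\ge v(2\beta)-\frac{\epsilon^2}{4\beta}-2n\omega\ge v(2\beta)-\frac{\epsilon^2}{2\beta}.\qquad\square$$

### A.3 From List Positions to Coverage

For $0<\epsilon\le1/100$, define
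$$L(\epsilon):=\sup_{\text{list policies }\nu}\bigl[J(\nu)-9\epsilon\sqrt{\kappa(\nu)}\bigr].$$

**Lemma 4 (Coverage).** If $C(\mu)<\infty$, then
$$L(\epsilon)\ge J(\mu)-11\epsilon\bigl(1+\ln(n/\epsilon)\bigr)^{n/2}\sqrt{C(\mu)}.$$

**Proof. Part I: Representing $\mu$.** We use the construction of [14]. For each $t$, let $\theta^t_1<\theta^t_2<\cdots$ be an independent unit-rate Poisson process, and write $\Theta$ for all of them. Let $\nu^\Theta$ choose the position minimizing $\theta^t_i/w(s_t,a^i)$.

Given $s_t$, the mapping theorem shows that the points $(\theta_i^t/w(s_t,a^i),a^i)$ with $w(s_t,a^i)>0$ form a Poisson process of intensity $\mathrm{Leb}\otimes\mu(\cdot\mid s_t)$. So the chosen action has law $\mu(\cdot\mid s_t)$, and the minimum is an independent exponential variable of mean one. Averaging over $\Theta$ and the episode,
$$\mathbb EJ(\nu^\Theta)=J(\mu),\qquad\mathbb E\prod_t\theta^t_{i_t}=C(\mu).$$

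**Part II: Comparing positions with arrival times.** Let $Z_t=\sup_ii/\theta^t_i$. For a unit-rate Poisson counting process $N$, the process $N(x)/x$ is a nonnegative reverse martingale of mean one. Doob's inequality gives $\Pr(Z_t>z)\le1/z$, and hence $\mathbb E\min\{Z_t,z\}\le1+\ln z$ for $z\ge1$.

Let $\mathcal E=\{\max_tZ_t\le z\}$. Since $\kappa(\nu^\Theta)\le(\prod_tZ_t)\,\mathbb E[\prod_t\theta^t_{i_t}\mid\Theta]$, Cauchy–Schwarz gives
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\sqrt{\kappa(\nu^\Theta)}\bigr]\le(1+\ln z)^{n/2}\sqrt{C(\mu)}.$$
On $\mathcal E$, use $L(\epsilon)\ge J(\nu^\Theta)-9\epsilon\sqrt{\kappa(\nu^\Theta)}$. Off $\mathcal E$, use $L(\epsilon)\ge-9\epsilon\ge J(\nu^\Theta)-2$. Take $z=n/\epsilon$, so that $\Pr(\mathcal E^c)\le\epsilon$. Averaging and using $C(\mu)\ge1$ completes the proof. $\square$

## Appendix B: From Certificates to Exact Monotonicity

Let $H=\sum_tA^\pi(s_t,a_t)$. For any policy $\sigma$, including one with internal randomness,
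$$J(\sigma)-J(\pi)=\mathbb E_\sigma H,\qquad\mathbb E_\pi H^2=n\Phi.\tag{B.1}$$
The first identity is the performance difference lemma [17]. The second holds because the advantages are martingale differences under $\pi$. In particular, $\Phi=0$ implies $J(\pi)=J^\star$.

### B.1 Complementary Search Policies

Write $P^\sigma$ for the law of the real trajectory under $\sigma$.

**Lemma 5 (Complement).** Let $K\ge2$ be an integer, and let $\sigma$ have budget $m<K$. One can construct from $\sigma$ a search policy $\sigma^-$ with budget $m$ such that, in every environment,
$$P^\pi=K^{-n}P^\sigma+(1-K^{-n})P^{\sigma^-}.$$
Consequently $J(\sigma)\le J^\star$ and $(J(\sigma)-J(\pi))^2\le nK^n\Phi$.

**Proof. Part I: Shifted policies.** At any one state, $\sigma$ draws at most $m+1\le K$ actions. View them as read in order from a table $a(s,0),\ldots,a(s,K-1)$, whose entries are drawn independently from $\pi(\cdot\mid s)$ when first read. Let $I_t$ be the label of the action that $\sigma$ would execute at time $t$.

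For $u\in\mathbb Z_K^n$, let $\sigma^u$ execute $a(s_t,I_t+u_t)$, with addition modulo $K$. After the first nonzero shift, it stops searching and sets all later $I_t$ to zero. Each executed entry is either already drawn or fresh. So $\sigma^u$ is a search policy with budget $m$, and $\sigma^0=\sigma$.

**Part II: A uniform shift gives $\pi$.** If $u$ is uniform, each executed label is uniform conditionally on everything before it. We may therefore draw these labels independently in advance. The real episode is then a sequence of table reads and transitions whose arguments do not depend on the search.

Two consecutive sampling operations whose arguments are already determined can be exchanged without changing their joint law. This includes two reads of the same entry. The number of operations is bounded, so we may move all real operations before all simulated ones. States at different times are distinct, so every real action is now a fresh draw from $\pi$. Thus $P^\pi=K^{-n}\sum_uP^{\sigma^u}$.

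Let $\sigma^-$ use a uniform nonzero $u$. The consequences follow from $P^\sigma\le K^nP^\pi$ and (B.1). $\square$

### B.2 Budget Monotonicity

**Lemma 6 (Exact Monotonicity).** For any certified schedule, the policies of Algorithm 2 respect their budgets and satisfy Theorem 1(a). Moreover, $J(\pi^S_j)\ge L_k-2\epsilon_k$ whenever $k\ge1$ and $j\ge T_{k+1}$.

**Proof.** By Lemma 5, $\psi_k$ has budget at most $T_k$, so $\pi^S_j$ has budget $j$. Put $\Lambda_k=(L_k-J(\pi^+))_+$. Condition (4) implies $L_k\le L_{k+1}$ and $L_k\le1$ for all $k$.

**Part I: The damped policy.** Condition on successful outputs of the certificate and the baseline. Let $W$ be the resulting expected return of $\bar\nu_k$.

If $y-\eta\le\bar y$, then $L_k\le J(\pi^+)=W$. Otherwise put $q=\eta/(y-\bar y)<1$. Since $J(\nu)-J(\pi^+)\ge y-\bar y$,
$$W=J(\nu)-q\bigl(J(\nu)-J(\pi^+)\bigr)\le J(\nu)-\eta\le L_{k+1},$$
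$$W-J(\pi^+)=(1-q)\bigl(J(\nu)-J(\pi^+)\bigr)\ge y-\eta-\bar y\ge\Lambda_k.$$
In both cases $W-J(\pi^+)\in[\Lambda_k,\Lambda_{k+1}]$. Including the failure events, $g_k:=J(\bar\nu_k)-J(\pi^+)$ lies within $2\delta_k$ of this interval.

**Part II: An error proportional to $\Phi$.** Let $f_k=\mathbb E\hat f=(p_k-\alpha_k)/(1-\alpha_k)$. We claim that
$$\Lambda_k-\epsilon_k\Phi/10\le f_kg_k\le\Lambda_{k+1}+\epsilon_k\Phi/10.\tag{B.2}$$

If $L_{k+1}\le J(\pi)$, then $\Lambda_k=\Lambda_{k+1}=0$. By (5) and Part I,
$$|f_kg_k|\le2T_k^{n+4}\Phi\cdot2\delta_k=4\Phi/T_k^2.$$

If $L_{k+1}>J(\pi)$, then $1-2\delta_k\le f_k\le1$, so $f_kg_k$ lies within $4\delta_k$ of the interval. In this case (5) also gives $T_k^{n+4}\Phi\ge p_k-\alpha_k\ge1/2$. Hence $4\delta_k\le8\Phi/T_k^2$.

Since $8/T_k^2\le\epsilon_k/10$, both cases give (B.2).

**Part III: Consecutive budgets.** By (6) and Lemma 5,
$$J(\psi_k)-J(\pi)=(1-\epsilon_k)(\Phi+f_kg_k).$$
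Use the upper bound in (B.2) at stage $k\ge1$ and the lower bound at stage $k+1$:
$$J(\psi_{k+1})-J(\psi_k)\ge(\epsilon_k-\epsilon_{k+1})(\Phi+\Lambda_{k+1})-\frac{\epsilon_k+\epsilon_{k+1}}{10}\Phi\ge\frac{\epsilon_k\Phi}2.$$
The gains of $\psi_{-1},\psi_0,\psi_1$ over $\pi$ are $0$, $\Phi/2$ and at least $0.9\Phi$. So the stage returns are nondecreasing, and strictly increasing if $\Phi>0$. The linear interpolation in Algorithm 2 preserves both properties.

Finally, (B.2) and $\Phi+\Lambda_k\le1$ give
$$J(\psi_k)\ge J(\pi)+\Phi+\Lambda_k-2\epsilon_k\ge L_k-2\epsilon_k.\qquad\square$$

## Appendix C: Certified Schedules

Throughout this appendix, $\epsilon=\epsilon_k$. The integer $\ell=\ell_k$ is fixed at the end of each proof.

### C.1 Baselines and Gates

One episode of a budget-$m$ policy can be simulated with $m+n$ expansions. For the baseline, average the returns of $\lceil2\ell/\epsilon^2\rceil$ simulated episodes of $\pi^+$ and add $\epsilon/2$. By Hoeffding's inequality, this fails with probability at most $2e^{-\ell}$.

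Given two sampled returns $G,G'$, draw a sign equal to $+1$ with probability $(1+G-G')/2$. Its mean is $D=\mathbb EG-\mathbb EG'$. A *duel of length $N$* draws $N$ independent such signs and fires if their sum has absolute value at least $\sqrt{2N\ell}$. The bias $D$ may itself be sampled at the start of the duel, in which case the signs are independent given $D$.

A gate runs independent duels and fires if any of them fires. Let $\alpha$ be its firing probability when all biases are zero. This number is known.

**Lemma 7 (Duels).** A duel with $ND^2\ge8\ell$ fires with probability at least $1-e^{-\ell}$. A gate with $M$ duels and firing probability $p$ satisfies
$$\alpha\le2Me^{-\ell},\qquad|p-\alpha|\le\sum_{i=1}^MN_i^2\,\mathbb ED_i^2.$$

**Proof.** The first two claims follow from Hoeffding's inequality. The firing probability $q_N(D)$ of a duel is an even function of $D$. It is the restriction to the diagonal of a multilinear map $[-1,1]^N\to[0,1]$, whose mixed second derivatives are at most 1 in absolute value. Hence $q_N'(0)=0$ and $|q_N''|\le N^2$, which gives $|q_N(D)-q_N(0)|\le N^2D^2$. Now compare the products $\prod_i(1-\mathbb Eq_{N_i}(D_i))$ and $\prod_i(1-q_{N_i}(0))$ factor by factor. $\square$

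### C.2 Proof of Theorem 1

Take $L_k=L(\epsilon_k)$, $B=(26\ell^2)^{3n}$ and $h=\lceil\log_2(n^2B^2/\epsilon^2)\rceil$. The hypotheses of Lemma 3 are verified in Part III.

**Part I: The certificate.** Put $\eta_r=\epsilon^22^r$ and $v_r=v(2^{-r})$. Let $I$ be the least integer with $\eta_I\ge16$. Compute $\hat v_r=\mathrm{Est}(s_o,2^{-r},h)$ for $0\le r\le I$. By Lemma 3(a), except with probability $(I+1)\omega$,
$$v_{r-1}-\eta_r\le\hat v_r\le v_r\quad\text{for all these }r.\tag{C.1}$$
Choose $r$ to maximize the score $\hat v_r-2\eta_r$, and return
$$\nu=\nu_{2^{-r-1}},\qquad y=\hat v_r-\eta_r,\qquad\eta=\eta_r.$$
The score at index $0$ exceeds $-2$, while the scores at indices at least $I-2$ are at most $-7$. Thus $r+3\le I$. We now verify (4) on the event (C.1).

*First inequality.* Take any list policy $\nu'$ and put $\kappa'=\kappa(\nu')$. If $\epsilon\sqrt{\kappa'}\le1$, choose $q$ with $\sqrt{\kappa'}/\epsilon\le2^q<2\sqrt{\kappa'}/\epsilon$. Then $0\le q\le I$, and (3) gives
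$$y-\eta\ge v_{q-1}-3\eta_q\ge J(\nu')-2^{1-q}\kappa'-3\eta_q\ge J(\nu')-8\epsilon\sqrt{\kappa'}.$$
If $\epsilon\sqrt{\kappa'}>1$, the same conclusion holds because $y-\eta>-2$. Since $\kappa'\ge1$, we obtain $y-\eta\ge L_k+\epsilon$.

*Second inequality.* Lemma 3(b) gives
$$J(\nu)-2^{-r-1}\kappa(\nu)\ge v_r-\eta\ge y.\tag{C.2}$$
In particular, $J(\nu)\ge y$ and $\kappa(\nu)<\infty$.

*Third inequality.* Maximality of the score gives $\hat v_{r+3}\le\hat v_r+14\eta$. By (3) and (C.1),
$$J(\nu)-2^{-r-2}\kappa(\nu)\le v_{r+2}\le\hat v_{r+3}+8\eta\le y+23\eta.$$
Subtracting (C.2) yields $\kappa(\nu)\le92\cdot2^r\eta=92\eta^2/\epsilon^2$. Therefore
$$\eta\ge\frac{\epsilon}{10}\sqrt{\kappa(\nu)}\ge9\epsilon_{k+1}\sqrt{\kappa(\nu)},$$
and so $J(\nu)-\eta\le L_{k+1}$.

**Part II: The gate.** Put
$$z=n/\epsilon_{k+1}^2,\qquad\phi=\frac{\epsilon_{k+1}^2}{n(1+\ln z)^n}.$$

*A certified gain forces advantage variance.* Suppose $L_{k+1}>J(\pi)$. Then some list policy $\nu'$, with $\kappa=\kappa(\nu')$, satisfies $\mathbb E_{\nu'}H>9\epsilon_{k+1}\sqrt\kappa$. In particular, $\epsilon_{k+1}\sqrt\kappa<1$.

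Fix a position sequence $\mathbf i$. Couple $\nu'$ with the policy that always chooses $\mathbf i$, using the same lists and transitions until their choices differ. The latter policy has trajectory law $P^\pi$. Hence (B.1) gives
$$\mathbb E_{\nu'}\bigl[H^2\,\mathbf 1\{\nu'\text{ chooses }\mathbf i\}\bigr]\le n\Phi.$$
Divide by the product of the positions, and sum over sequences with all entries at most $z$. This gives $\mathbb E_{\nu'}[H^2\Pi_n^{-1}\mathbf 1\{\Pi_n\le z\}]\le n\Phi(1+\ln z)^n$. Since $|H|\le n$, Markov's inequality and Cauchy–Schwarz yield
$$9\epsilon_{k+1}\sqrt\kappa<\mathbb E_{\nu'}H\le n\kappa/z+\sqrt{\kappa\,n\Phi(1+\ln z)^n}.$$
As $n\kappa/z\le\epsilon_{k+1}\sqrt\kappa$, we conclude that $\Phi\ge\phi$.

*Detecting the variance.* A *local duel* draws a uniform time $t$, a state $s_t$ under $\pi$, and two independent actions $a,a'\sim\pi(\cdot\mid s_t)$. It obtains each sign by replaying both actions. Its bias is $D=Q^\pi(s_t,a)-Q^\pi(s_t,a')$, so $\mathbb ED^2=2\Phi$.

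Let $R=\lceil\log_2(1/\phi)\rceil$. For each $r=1,\ldots,R$, the gate runs $\lceil\ell R2^{1-r}/\phi\rceil$ local duels of length $8\ell2^r$. This takes $O(\ell^2R^2/\phi)$ expansions. If $\Phi\ge\phi$, then
$$2\phi\le\mathbb ED^2\le\phi+\sum_{r=1}^R2^{1-r}\Pr(D^2>2^{-r}).$$
So some $r$ has $\Pr(D^2>2^{-r})\ge2^{r-1}\phi/R$. Except with probability $e^{-\ell}$, one duel at that scale has $D^2>2^{-r}$. By Lemma 7, the gate fires with probability at least $1-2e^{-\ell}$.

In every environment, Lemma 7 also gives $|p_k-\alpha_k|\le2T_k^2\Phi$ once $T_k$ exceeds the total length of the duels.

**Part III: Parameters and rate.** Suppose $\ell\ge\max\{4,n,k\}$. Then $B2^h$ and $1/\phi$ are at most $\epsilon^{-2}\ell^{O(n)}$, while $I,R\le\ell^{O(1)}$. So for an absolute integer $c_1$, the number $T_k=\epsilon^{-2}\ell^{c_1n}$ has three properties:

- it exceeds the sum of the expansion bounds above, including one run of $\nu$ or $\pi^+$;
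- it is at least $16nB2^h$;
- $\alpha_k$ and each failure bound above are at most $T_ke^{-\ell}$.

Take $\ell_k=c_0n^3k$. Since $(n+7)\ln T_k=O(nk+n^2\ln\ell_k)$, a large absolute integer $c_0$ ensures $e^{-\ell_k}\le T_k^{-n-7}$. It follows that $\ell\ge h+4$ and $8n\omega\le\delta_k\le\epsilon^2$, as Lemma 3 requires. All failure probabilities and $\alpha_k$ are at most $\delta_k$, so the schedule is certified. Lemma 6 proves (a).

For $j\ge T_2$, choose $k\ge1$ with $T_{k+1}\le j<T_{k+2}$. Then $k\le\ln j$ and $\epsilon_k\le10^4\ell_{k+2}^{c_1n/2}/\sqrt j$. Lemmas 4 and 6 give
$$J(\pi_j^S)\ge J(\mu)-13\epsilon_k\bigl(1+\ln n+k\ln100\bigr)^{n/2}\sqrt{C(\mu)},$$
which implies (1). For $j<T_2$, the error term in (1) exceeds 1 when $c$ is large enough. $\square$

### C.3 Proof of Theorem 2

Let $m$ range over the powers of two, and take $L_k=\max_m[J(\sigma_m)-4\epsilon_k\sqrt m]$.

**Part I: The certificate.** Put $\eta_m=\epsilon\sqrt m$. For each $m$ with $\eta_m\le1$, let $\widehat J_m$ average $\lceil\ell/\eta_m^2\rceil$ simulated episodes of $\sigma_m$. Each average is within $\eta_m$ of $J(\sigma_m)$, except with probability $2e^{-2\ell}$. Choose $m$ to maximize $\widehat J_m-2\eta_m$, and return $\nu=\sigma_m$, $y=\widehat J_m-\eta_m$ and $\eta=\eta_m$.

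When all averages are accurate, $y\le J(\nu)$ and
$$y-\eta\ge\max_{m'}[J(\sigma_{m'})-3\eta_{m'}]\ge L_k+\epsilon,$$
since indices with $\eta_{m'}>1$ cannot attain this maximum. Also $\eta\ge4\epsilon_{k+1}\sqrt m$, so $J(\nu)-\eta\le L_{k+1}$.

**Part II: The gate.** For each $m\le\epsilon_{k+1}^{-2}$, run a duel of length $\lceil\ell/(m\epsilon_{k+1}^2)\rceil$ between simulated episodes of $\sigma_m$ and of $\pi$. If $L_{k+1}>J(\pi)$, one of these duels has bias above $4\epsilon_{k+1}\sqrt m$. It fires with probability at least $1-e^{-\ell}$.

If $T_k$ exceeds $n$, every such $m$ and the total length of the duels, then Lemmas 5 and 7 give
$$|p_k-\alpha_k|\le T_k^2\cdot nT_k^n\Phi\le T_k^{n+4}\Phi.$$

**Part III: Parameters and rate.** There are $O(k)$ values of $m$, so the stage uses $O(\ell(k+n)/\epsilon^2)$ expansions. Take
$$T_k=c_1\ell_k(k+n)\epsilon_k^{-2},\qquad\ell_k=c_0n\lceil k+\ln n\rceil,$$
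choosing first $c_1$ and then $c_0$ as large absolute integers. Then $e^{-\ell_k}\le T_k^{-n-7}$, and the schedule is certified.

For $T_{k+1}\le j<T_{k+2}$ with $k\ge1$, we have $\epsilon_k=O(n\ln(2j)/\sqrt j)$. Lemma 6 gives monotonicity and $J(\pi_j^S)\ge J(\sigma_m)-6\epsilon_k\sqrt m$. For $j<T_2=O(n^2\ln(2n))$, the error term in (2) exceeds 1 when $c$ is large enough. $\square$

## Appendix D: Counterexamples and Lower Bounds

### D.1 Proof of Proposition 1

We take discount 1 and no length penalty. OPTS [1] follows the child with the largest backed-up advantage $\widehat A$. It scores each state $s_t$ on this path by $-\sum_{k\ge t}\widehat A_k$, and rebranches at the best state if its score is positive. The induced policy executes the actions of the final greedy path.

**Part I: Random rewards.** Let $n=1$, with two equiprobable actions. Action $a$ pays $1$ with probability $1/2$, and action $a'$ pays $1/2$ with probability $3/4$. Otherwise the reward is zero. Then $V^\pi(s_o)=7/16$, and the two backup rules coincide.

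OPTS resamples until it sees a positive reward. A draw has zero reward with probability $3/8$. The action is $a$ with probability $2/3$ given zero reward, and with probability $2/5$ given positive reward. With at most $j$ rebranchings, the return is therefore
$$\frac{17}{40}+\frac1{30}\left(\frac38\right)^{j+1}.$$

**Part II: An inexact critic.** Let $n=2$ and $0<\eta\le1/4$. Two equiprobable root actions $a,a'$ are each followed by a forced action. The only rewards are terminal, and equal $1/2+(1-\lambda)\eta/2$ and $1/2$, respectively. The critic is exact after $a$, equals $1/2+\eta$ after $a'$, and equals $1/2+2\eta$ at the root. Its error is at most $2\eta$.

The root advantages are $(1-\lambda)\eta/2-2\eta$ for $a$ and $(1-\lambda)\eta-2\eta$ for $a'$. Both are negative, and the second-step advantages are nonpositive. So OPTS always rebranches at the root, and it keeps $a'$ once that action appears. Its return is $1/2+(1-\lambda)\eta2^{-j-2}$. $\square$

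### D.2 Proof of Proposition 2

**Part I: The rate.** This is the standard bandit argument [18]. Let $\pi$ be uniform on $C$ root actions, and let the first transition determine a Bernoulli return. All means are $1/2$, except that in instance $a$ the action $a$ has mean $1/2+\Delta$, where $\Delta=\frac18\sqrt{C/j}$. Playing $a$ and then following $\pi$ has coverage $C$.

When all means are $1/2$, let $N_a$ be the expected number of simulated uses of $a$, and let $q_a$ be the probability of executing $a$. Each use contributes at most $4\Delta^2$ to the KL divergence from this instance to instance $a$. By Pinsker's inequality, $\sigma$ executes $a$ in instance $a$ with probability at most $q_a+\Delta\sqrt{2N_a}$. The average over $a$ is at most $1/C+\Delta\sqrt{2j/C}\le3/4$. Some instance therefore has a gap of at least $\Delta/4$.

**Part II: Unbounded returns.** Suppose $\sigma$ executes one action with probability above $1/2$ in some instance. Replace the other action's reward by a constant $R$ with probability $q$. This changes the execution probability by at most $jq$. For small $q$ and then large $R$, the search favors the worse action, so $J(\sigma)<J(\pi)$.

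**Part III: Restricted access.** Without replay, take $n=1$ and $K$ equiprobable actions. Draw their Bernoulli means independently and uniformly from $\{1/3,2/3\}$. As $K\to\infty$, with probability tending to one no action is drawn twice. Every posterior mean is then at most $5/9$. Also with probability tending to one, the uniform policy on the better actions has coverage at most 3 and return $2/3$. Some instance therefore has a gap of at least $1/10$.

Without search during execution, take $n=2$ and let the first transition be uniform on $K$ states. At each of them, one of two equiprobable actions, selected independently at random, pays 1. A search completed in advance has average return at most $1/2+j/K$. An optimal policy has return 1 and coverage 2. Taking $K$ large completes the proof. $\square$
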